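# Counting All Non-Gaussian Shocks in Structural Linear Models: A Rank Formula and Finite-Sample Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical identification of a structural VARMA model depends on how many of its shocks are non-Gaussian. Cabello (2022) showed that, without assuming fundamentalness, the rank of a matrix of third- and fourth-order spectra counts the shocks that are skewed or non-mesokurtic. We construct a matrix whose rank, at every frequency, counts all non-Gaussian shocks. These shocks need only a logarithmic moment and may be dependent, and moving-average unit roots are allowed. An associated eigenvalue count gives a lower confidence bound for the non-Gaussian dimension that is valid at every sample size, as well as a strongly consistent estimator. For independent shocks, it detects departures from Gaussianity at the minimax rate $\sqrt{\log(1/\alpha)/T}$, where $\alpha$ is the level and $T$ the sample size.

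## 1 Introduction

The impulse responses of a structural time series model can be interpreted only once its shocks have been identified. Statistical identification replaces economic restrictions by assumptions on the distribution of the shocks. With independent shocks, a causal structural VAR is identified when at most one of them is Gaussian (Comon, 1994; Lanne et al., 2017). The results that allow roots on both sides of the unit circle assume that none is Gaussian (Chan et al., 2006; Gouriéroux et al., 2020; Velasco, 2023). In either case one needs evidence that the number $d_{ng}$ of non-Gaussian shocks is large enough.

Most methods for assessing this number concern static mixtures or causal VARs. Nordhausen et al. (2017) and Jin et al. (2017) give sequential tests for independent observations. Maxand (2020) and Amengual et al. (2022) test estimated structural shocks, while Guay (2021) tests the rank of cumulant matrices of reduced-form errors. Junare (2026) develops an asymptotically valid bootstrap diagnostic for the hypothesis that at most one shock of a causal VAR is Gaussian.

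The closest work is Cabello (2022), who treats possibly non-fundamental VARMA models. His Proposition 3.1 assumes i.i.d., mutually independent shocks with eight moments. It shows that a matrix of third- and fourth-order spectra has rank $d_{34}$ at every frequency, where $d_{34}$ is the number of shocks with a non-zero third or fourth cumulant. This number can be smaller than $d_{ng}$. If every shock takes the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$, then $d_{34}=0$ although no shock is Gaussian. Gauss–Hermite quadrature laws defeat any fixed number of cumulants in the same way. Moreover, the spectra are estimated at a nonparametric rate, and the validity of the proposed bootstrap test is left unproved.

This paper strengthens that result in three respects.

1. Proposition 3.1 gives a matrix whose rank is $d_{ng}$ itself at every frequency. A logarithmic moment replaces the eight moments. The non-Gaussian shocks may be dependent over time and across components, and the moving-average polynomial may have unit roots.
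2. Proposition 4.1 gives a lower confidence bound for $d_{ng}$ with an explicit critical value. Its coverage holds at every sample size, for all coefficients and all laws of the non-Gaussian shocks. Neither the structural nor the reduced form is estimated. Letting the level decrease gives a strongly consistent estimator.
3. Proposition 5.1 shows that, for independent shocks, the same bound detects non-Gaussianity at the parametric rate. No test has a better rate, even if the coefficients are known.

Several of our tools have precedents. Blanchard et al. (2006) use Stein's identity to find the non-Gaussian subspace of a whitened random vector, and Shiino et al. (2016) give a method that avoids whitening. Weighted norms of the Fourier transform of Stein's equation appear in the normality test of Ebner et al. (2020), and are related to kernel Stein discrepancies (Chwialkowski et al., 2016; Liu et al., 2016). Our count of polynomial annihilators is an elementary form of the theory of minimal bases (Forney, 1975), and the martingale argument is that of Pinelis (1994). The main new step is Lemma 4.1. It shows that Gaussian shocks leave, in each sufficiently long block of observations, Gaussian components that are exactly independent of all observations outside the block, whatever the location of the roots.

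Section 2 sets out the model, and Section 3 derives the rank formula. Section 4 presents the estimator, Section 5 its detection rate, and Section 6 some final remarks.

## 2 Model and Assumptions

We observe $y_1,\dots,y_T\in\mathbb R^d$ from

$$\Phi(L)y_t=\Theta(L)B\varepsilon_t. \tag{2.1}$$

Here $L$ is the lag operator, and $\Phi,\Theta$ are real $d\times d$ matrix polynomials of degrees at most $p,q$, with $\Phi(0)=\Theta(0)=I_d$. The bounds $p,q$ are known. The coefficients are always taken to be *admissible*: $B$ is nonsingular and $\det\Phi(z)\ne0$ for $|z|=1$. The roots of $\det\Theta$ are unrestricted. Throughout, constants count as Gaussian random variables.

**Assumption 2.1.** After relabelling, $\varepsilon_t=(\eta_t',g_t')'$, with blocks of sizes $d_{ng}$ and $d_g=d-d_{ng}$, either of which may be zero, and:

1. $g_t$ is i.i.d. Gaussian with nonsingular variance, and the processes $g$ and $\eta$ are independent;
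2. $\eta_t$ is strictly stationary and ergodic, with $\mathbb E\log(1+\|\eta_t\|)<\infty$;
3. $\sum_{s\in\mathbb Z}b_s'\eta_s$ is not Gaussian for any non-zero sequence $(b_s)$ that decays geometrically as $|s|\to\infty$.

We use the theorem of Cramér (1936): if a sum of two independent random variables is Gaussian, then both are Gaussian. It implies condition 3 whenever the entries of $\eta$ are non-Gaussian and independent over time and components. Hence Assumption 2.1 covers every model in Cabello (2022).

It also permits common stochastic volatility. Let $\eta_t=\sigma_te_t$ with $e_t$ i.i.d. standard normal. Let $\sigma_t^2$ be an independent stationary ergodic process with positive finite variance and a spectral density. Given the volatilities, $\sum b_s'\eta_s$ is normal with variance $\sum\|b_s\|^2\sigma_s^2$. This variance is not constant, because $\sum\|b_s\|^2z^s$ has finitely many zeros on the unit circle. The sum therefore has positive excess kurtosis.

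Write $\Psi(z)=\Phi(z)^{-1}\Theta(z)B=\sum_{j\in\mathbb Z}\Psi_jz^j$ near the unit circle. The $\Psi_j$ decay geometrically, so the stationary solution $y_t=\sum_j\Psi_j\varepsilon_{t-j}$ converges absolutely almost surely, by the Borel–Cantelli lemma. It is ergodic. It splits as $y_t=y_t^{ng}+y_t^g$ into independent parts driven by $\eta$ and $g$. Let $\Psi_{ng}$ and $B_{ng}$ denote the first $d_{ng}$ columns of $\Psi$ and $B$.

Our constructions use blocks of $n$ consecutive observations,

$$Y_t=(y_{t+1}',\dots,y_{t+n}')'\in\mathbb R^k,\qquad k=nd .$$

Put $Y=Y_0$ and $\phi(a)=\mathbb Ee^{ia'Y}$. We identify $a=(a_1',\dots,a_n')'\in\mathbb R^k$ with the polynomial $a(z)=\sum_{t=1}^na_tz^{n-t}$. The loadings $b_s(a)=\sum_{t=1}^n\Psi_{t-s}'a_t$ satisfy

$$a'Y=\sum_{s\in\mathbb Z}b_s(a)'\varepsilon_s,\qquad a(z)'\Psi(z)=\sum_{s\in\mathbb Z}b_s(a)'z^{n-s}. \tag{2.2}$$

The $m$-th entry of $b_s(a)$ is written $b_{m,s}(a)$. Finally, $\gamma$ is the standard normal measure on $\mathbb R^k$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$.

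## 3 Stein's Identity and non-Gaussian Dimension

### 3.1 Gaussian directions of a random vector

The usual form of Stein's identity involves the mean and variance of $Y$, which need not exist here. We replace them by unknowns. For $\theta=(w',v',\mu)'\in\mathbb R^{2k+1}$, consider the equations

$$\mathbb E\big[(w'Y-\mu)F_a(Y)-v'\nabla F_a(Y)\big]=0,\qquad F_a(x)=e^{ia'x-\|x\|^2/2},\quad a\in\mathbb R^k. \tag{3.1}$$

They are linear in $\theta$. Indeed, the left side equals $\theta'G(a)$, where

$$G(a)=\mathbb E\left[\begin{pmatrix}Y\\ Y-ia\\ -1\end{pmatrix}F_a(Y)\right].$$

The integrand is bounded by a multiple of $1+\|a\|$. Hence the matrix

$$M=\int G(a)G(a)^*\,\gamma(da)$$

is finite for every law of $Y$. It is positive semidefinite, and it is real because $G(-a)=\overline{G(a)}$.

To describe its kernel, define

$$D_\theta f(a)=w'\nabla f(a)+(v'a-i\mu)f(a).$$

**Lemma 3.1.** *For any law of $Y$, the following are equivalent:*

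*(a) $M\theta=0$;*

*(b) $D_\theta\phi=0$ in the sense of distributions;*

*(c) for all $a\in\mathbb R^k$ and $t\in\mathbb R$,*

$$\phi(a+tw)=\phi(a)\exp\{i\mu t-t\,v'a-t^2v'w/2\}. \tag{3.2}$$

*If they hold, then $w'Y$ is Gaussian, and $w=0$ only if $\theta=0$.*

*Proof.* Since $G$ is continuous, (a) means that (3.1) holds for all $a$. Let $P$ be the law of $Y$, and consider the tempered distribution $Q=(w'x-\mu)P+v'\nabla P$. The left side of (3.1) is the Fourier transform of $e^{-\|x\|^2/2}Q$. Thus (a) is equivalent to $Q=0$. The Fourier transform of $Q$ is $-iD_\theta\phi$, so (a) and (b) are equivalent.

Under (b), the distributional derivative of the continuous function $\phi$ in direction $w$ is continuous. By mollification it is a classical directional derivative. Solving the resulting linear differential equation along $t\mapsto a+tw$ gives (c). Differentiating (c) at $t=0$ gives (b).

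Setting $a=0$ in (3.2) shows that $w'Y$ is Gaussian. If $w=0$, then (b) gives $v'a=i\mu$ near $a=0$, so $v=0$ and $\mu=0$. ∎

### 3.2 Counting the non-Gaussian shocks

Suppose that Assumption 2.1 holds and $M\theta=0$. Then $w'Y=w'Y^{ng}+w'Y^g$ is Gaussian, so $w'Y^{ng}$ is Gaussian by Cramér's theorem. Condition 3 and (2.2) give $w(z)'\Psi_{ng}(z)\equiv0$.

Conversely, this identity gives $w'Y^{ng}=0$. Then (3.2) holds with $v=\operatorname{Var}(Y^g)w$ and $\mu=\mathbb E\,w'Y^g$. By the last assertion of Lemma 3.1, the map $\theta\mapsto w$ is therefore an isomorphism

$$\ker M\;\cong\;\{w:\ \deg w<n,\ \ w(z)'\Psi_{ng}(z)\equiv0\}. \tag{3.3}$$

Since $M$ and $\Psi$ have real coefficients, (3.3) also holds over $\mathbb C$.

For each frequency $\lambda$, define a Hermitian $d\times d$ matrix $\Pi(\lambda)$ by

$$x^*\Pi(\lambda)x=\min\{\theta^*M\theta:\ \theta\in\mathbb C^{2k+1},\ w(e^{-i\lambda})=x\}. \tag{3.4}$$

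The minimum is attained. In coordinates whose first $d$ entries are $w(e^{-i\lambda})$, the matrix $\Pi(\lambda)$ is a generalized Schur complement of $M$. It depends only on the law of $Y$.

To find its rank, let $A(z)$ be any rational matrix with $d$ rows. Let $\mathcal N_j(A)$ be the space of complex polynomial vectors $c$ of degree less than $j$ with $c(z)'A(z)\equiv0$, and put $\mathcal N_0(A)=\{0\}$. For every $z_0\in\mathbb C$, the elements of $\mathcal N_j(A)$ that vanish at $z_0$ form the space $(z-z_0)\mathcal N_{j-1}(A)$. Consequently

$$\iota_j(A):=\dim\{c(z_0):c\in\mathcal N_j(A)\}=\dim\mathcal N_j(A)-\dim\mathcal N_{j-1}(A). \tag{3.5}$$

The second expression shows that $\iota_j(A)$ does not depend on $z_0$. The first shows that it is nondecreasing in $j$. By (3.3) and (3.4),

$$\operatorname{rank}\Pi(\lambda)=d-\iota_n(\Psi_{ng}). \tag{3.6}$$

This leads to the rank formula.

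**Proposition 3.1.** *Let (2.1) and Assumption 2.1 hold. If $n>p+(d-1)q$, then*

$$\operatorname{rank}\Pi(\lambda)=d_{ng}\qquad\text{for every }\lambda\in[-\pi,\pi].$$

*For $d\ge2$, the condition on $n$ cannot be weakened.*

*Proof.* Choose $z_0$ at which $\Psi$ is finite and nonsingular. Every $c(z_0)$ with $c\in\mathcal N_j(\Psi_{ng})$ annihilates $d_{ng}$ independent columns. Hence

$$\iota_j(\Psi_{ng})\le d_g\ \text{ for all }j,\qquad\text{and so}\qquad\dim\ker M\le nd_g. \tag{3.7}$$

This settles the case $d_g=0$.

Now let $d_g\ge1$, $A=\Theta B_{ng}$ and $j=d_{ng}q+1$. The identity $c'A\equiv0$ imposes at most $d_{ng}(j+q)$ linear conditions on $dj$ coefficients, so

$$j\,\iota_j(A)\ge\dim\mathcal N_j(A)\ge d_gj-d_{ng}q>(d_g-1)j .$$

Thus $\iota_j(A)\ge d_g$. If $c\in\mathcal N_j(A)$, then $w(z)=\Phi(z)'c(z)$ annihilates $\Psi_{ng}$. It has degree at most $p+d_{ng}q<n$ and satisfies $w(0)=c(0)$. Evaluating at $z_0=0$ gives $\iota_n(\Psi_{ng})\ge d_g$. The formula follows from (3.6) and (3.7).

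For the last assertion, take $d_{ng}=d-1$. Let the columns of $\Theta(z)B$ be $e_m-z^qe_{m+1}$ for $m<d$, followed by $e_d$, where the $e_m$ are the coordinate vectors. Let $\Phi$ be diagonal with entries $\Phi_{11},1,\dots,1$, where $\Phi_{11}(z)=1-z^p/2$ if $p\ge1$ and $\Phi_{11}=1$ otherwise. Any non-zero annihilator of $\Psi_{ng}$ has a non-zero last coordinate, and its first coordinate is the last one multiplied by $\Phi_{11}(z)z^{(d-1)q}$. Its degree is thus at least $p+(d-1)q$. For $n\le p+(d-1)q$, the rank is therefore $d$ rather than $d-1$. ∎

The formula keeps the two features of Cabello's result that matter for applications: it holds at all frequencies and does not require fundamentalness. In addition, it counts shocks with infinite mean and shocks that share any finite number of moments with the normal law. It remains valid at frequencies where the transfer function is singular.

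## 4 Estimating the number of non-Gaussian shocks

### 4.1 The estimator

From now on, put

$$\bar p=\max(p,q),\qquad\nu=d\bar p,$$

and fix $n>4\nu$. The sample contains $N=T-n+1$ blocks. Their empirical characteristic function $\hat\phi(a)=N^{-1}\sum_{t=0}^{N-1}e^{ia'Y_t}$ is smooth, so we can use form (b) of Lemma 3.1 directly. Define the real symmetric matrix $\hat M$ by

$$\theta'\hat M\theta=\|D_\theta\hat\phi\|_\gamma^2 .$$

With $\xi_t(\theta)=w'Y_t-\mu$ and $Y_{st}=Y_s-Y_t$, Gaussian integration gives the closed form

$$\theta'\hat M\theta=\frac1{N^2}\sum_{s,t=0}^{N-1}e^{-\|Y_{st}\|^2/2}\Big\{\xi_s(\theta)\xi_t(\theta)+\|v\|^2-(v'Y_{st})\,(v+w)'Y_{st}\Big\}.$$

Each Gaussian shock should produce about $n$ small eigenvalues, which suggests the following rule.

**Algorithm 1 (level $\alpha\in(0,1)$).**

1. Put $\Lambda=\log(2/\alpha)$. If $T<2n\Lambda$, return $\hat d(\alpha)=0$.
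2. Otherwise, let $\hat\kappa$ be the number of eigenvalues of $\hat M$ that do not exceed $c_T=10\,d\,n^2\,T\Lambda/N^2$.
3. Return $\hat d(\alpha)=\max\{0,\ d-\lfloor\hat\kappa/n+1/2\rfloor\}$.

When $T\ge2n\Lambda$ we have $N\ge T/4$, so $c_T$ is of order $\Lambda/T$.

### 4.2 Gaussian directions confined to one block

For a general $\theta\in\ker M$, the summands of $D_\theta\hat\phi$ may be correlated at all lags, in a way that depends on the unknown roots. We show that this difficulty disappears on a large subspace.

Define

$$\mathcal R=\{w\in\mathbb R^k:\ w(z)=\Phi(z)'c(z)\ \text{for a polynomial }c\text{ with }\deg c<n-\bar p\}.$$

This space has dimension $k-\nu$. For $w\in\mathcal R$, the product $w(z)'\Psi(z)=c(z)'\Theta(z)B$ is a polynomial of degree less than $n$. By (2.2),

$$b_s(w)=0\quad\text{unless }1\le s\le n. \tag{4.1}$$

The map $w\mapsto b(w)$ is injective, since $\det\Psi\not\equiv0$.

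**Lemma 4.1.** *Under (2.1) and Assumption 2.1, there is a subspace $\mathcal L\subset\mathbb R^{2k+1}$ with $nd_g-2\nu\le\dim\mathcal L\le k$ that has the following properties. For every $t$, let $\mathcal O_t=\sigma(y_s:s\le t\text{ or }s>t+n)$. Then:*

*(a) the family $\{\xi_t(\theta):\theta\in\mathcal L\}$ is centered Gaussian and independent of $\mathcal O_t$, and $\operatorname{Var}\xi_t(\theta)=w'v$;*

*(b) $\mathbb E[(i\xi_t(\theta)+v'a)e^{ia'Y_t}\mid\mathcal O_t]=0$ for all $\theta\in\mathcal L$ and $a\in\mathbb R^k$.*

*Proof.* Let $\Sigma$ be the $d\times d$ block-diagonal matrix with blocks $0$ and $\operatorname{Var}g_t$. We impose two requirements on $w\in\mathcal R$.

The first is that $b_{m,s}(w)=0$ for $m\le d_{ng}$. By (4.1), this amounts to at most $nd_{ng}$ linear conditions. The second is that, for some $v\in\mathbb R^k$,

$$\Theta(z)B\Sigma\sum_{s=1}^nb_s(w)z^{s-1}=\Phi(z)\sum_{s=1}^nv_sz^{s-1}. \tag{4.2}$$

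Both sides lie in the space of polynomial vectors of degree less than $n+\bar p$, which has dimension $k+\nu$. The possible right sides form a subspace of dimension $k$. So (4.2) adds at most $\nu$ conditions, and it determines $v$ as a linear function of $w$.

For such $w$ we have $w'Y=w'Y^g$, and we put $\mu=\mathbb E\,w'Y^g$. The resulting vectors $\theta$ form a space $\mathcal L$ of dimension at most $k$ and at least $k-\nu-nd_{ng}-\nu=nd_g-2\nu$.

It suffices to verify (a) and (b) for $t=0$. Fix a non-zero $\theta\in\mathcal L$ and write $\xi=\xi_0(\theta)$. This is a non-degenerate centered Gaussian variable, linear in $g$, and

$$\operatorname{Cov}(y^g_s,\xi)=\sum_{l=1}^n\Psi_{s-l}\Sigma\, b_l(w).$$

Multiply (4.2) by $\Phi(z)^{-1}$ and compare Laurent coefficients on the unit circle. The covariance equals $v_s$ for $1\le s\le n$ and is zero for every other $s$. In particular $\operatorname{Var}\xi=w'v$. Joint Gaussianity and the independence of $g$ and $\eta$ now give (a).

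Put $v_s=0$ outside $\{1,\dots,n\}$. For the same reasons, the whole process $\tilde y_s=y_s-v_s\xi/(w'v)$ is independent of $\xi$. It agrees with $y$ outside the block, so $\mathcal O_0\subset\sigma(\tilde y)$. Since $Y=\tilde Y+v\xi/(w'v)$, integration by parts in $\xi$ gives

$$\mathbb E[\xi e^{ia'Y}\mid\tilde y]=i\,v'a\;\mathbb E[e^{ia'Y}\mid\tilde y].$$

This proves (b). ∎

### 4.3 Coverage and consistency

We need one inequality from Pinelis (1994), whose short proof we include. If $U$ is a centered random element of a real Hilbert space and $x$ is fixed, then

$$\mathbb E\cosh\|x+U\|\le\cosh\|x\|\;\mathbb E\big(e^{\|U\|}-\|U\|\big)\le\cosh\|x\|\;\mathbb Ee^{\|U\|^2}. \tag{4.3}$$

Indeed, $f(t)=\cosh\|x+tU\|$ is smooth. Since $\sinh r\le r\cosh r$ for $r\ge0$, we have $f''(t)\le\|U\|^2f(t)\le\|U\|^2e^{t\|U\|}f(0)$ for $t\ge0$. Also $f'(0)$ is linear in $U$, so it has mean zero. Taylor's formula gives the first inequality, and $e^r-r\le e^{r^2}$ gives the second.

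**Proposition 4.1.** *Let (2.1) and Assumption 2.1 hold, and let $n>4\nu$.*

*(a) For every $T$ and every $\alpha\in(0,1)$,*

$$\mathbb P\{\hat d(\alpha)\le d_{ng}\}\ge1-\alpha .$$

*(b) Almost surely, $\hat d(T^{-2})=d_{ng}$ for all sufficiently large $T$.*

*Proof.* (a) We may assume $T\ge2n\Lambda$. Let $\theta_1,\dots,\theta_\kappa$ be an orthonormal basis of $\mathcal L$, with components $w^{(l)},v^{(l)},\mu^{(l)}$. Regard $L^2(\gamma)^\kappa$ as a real Hilbert space, and let $U_t$ be its element with coordinates

$$a\mapsto\big(i\xi_t(\theta_l)+v^{(l)\prime}a\big)e^{ia'Y_t},\qquad l=1,\dots,\kappa .$$

Then

$$\sum_l\theta_l'\hat M\theta_l=\frac1{N^2}\Big\|\sum_{t=0}^{N-1}U_t\Big\|^2,\qquad\|U_t\|^2=\sum_l\big\{\xi_t(\theta_l)^2+\|v^{(l)}\|^2\big\}.$$

By Lemma 4.1, $\mathbb E[U_t\mid\mathcal O_t]=0$ and $\|U_t\|$ is independent of $\mathcal O_t$. Since $w'v+\|v\|^2\le\frac54\|\theta\|^2$, we have $\mathbb E\|U_t\|^2\le S:=5k/4$.

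Diagonalize the Gaussian quadratic form in $\|U_t\|^2$, and use $(1-r)^{-1/2}\le e^r$ on $[0,1/2]$. This gives

$$\mathbb Ee^{u^2\|U_t\|^2}\le e^{2u^2S}\qquad\text{if }u^2S\le1/4. \tag{4.4}$$

Split $\sum_tU_t$ into $n$ sums $V_1,\dots,V_n$ according to the residue of $t$ modulo $n$. Each has at most $T/n$ terms. Within each sum, the terms preceding $U_t$ are $\mathcal O_t$-measurable. Applying (4.3) and (4.4) conditionally, term by term, yields $\mathbb E\cosh(u\|V_j\|)\le e^{2u^2ST/n}$.

By convexity, the same bound holds for $\mathbb E\cosh(u\|\sum_tU_t\|/n)$. Hence

$$\mathbb P\Big\{\Big\|\sum_tU_t\Big\|>x\Big\}\le2\exp\{-ux/n+2u^2ST/n\}.$$

Take $x^2=8nST\Lambda=N^2c_T$ and $u=x/(4ST)$. Then $u^2S=n\Lambda/(2T)\le1/4$, and the bound equals $2e^{-\Lambda}=\alpha$.

On the complementary event, $\theta'\hat M\theta\le c_T\|\theta\|^2$ throughout $\mathcal L$. The min–max principle gives $\hat\kappa\ge nd_g-2\nu>n(d_g-1/2)$. Therefore $\hat d(\alpha)\le d_{ng}$.

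(b) By (a) and the Borel–Cantelli lemma, $\hat d(T^{-2})\le d_{ng}$ eventually. It remains to show that $\hat\kappa\le nd_g$ eventually. The ergodic theorem, Fubini's theorem and bounded convergence give $\|\hat\phi-\phi\|_\gamma\to0$ almost surely. Fix such a sample path.

Suppose that $\hat\kappa>nd_g$ infinitely often. By (3.7), there are then unit vectors $\theta_T\perp\ker M$ with $\|D_{\theta_T}\hat\phi\|_\gamma^2\le c_T\to0$. Let $\theta$ be a limit point. Integrating by parts against smooth compactly supported functions gives $D_\theta\phi=0$. By Lemma 3.1, the unit vector $\theta$ belongs to $\ker M$. It is also orthogonal to $\ker M$, a contradiction. ∎

Rejecting $d_{ng}\le r$ whenever $\hat d(\alpha)>r$ thus controls the error simultaneously over all $r$. In particular, $\hat d(\alpha)=d$ is evidence at level $\alpha$ that every shock is non-Gaussian. The guarantee is unaffected by roots close to the unit circle or shocks close to Gaussian. The proof of (a) uses only condition 1 of Assumption 2.1 and convergence of the moving average, so it also covers non-stationary $\eta$.

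## 5 Detection of nearly Gaussian shocks

### 5.1 Distance from Gaussianity

Fix a compact set $\mathcal K$ of admissible coefficients and a number $K$. Let $\mathcal M$ be the class of models with coefficients in $\mathcal K$ whose shock vectors are i.i.d., have mutually independent non-constant components, and satisfy

$$\mathbb E\log^2(1+\|\varepsilon_t\|)\le K .$$

Let $\varphi_m$ be the characteristic function of the $m$-th shock, and fix any $R>0$. In the spirit of Epps and Pulley (1983), define

$$\Delta_m^2=\inf_{\mu\in\mathbb R,\ \sigma\ge0}\int_{-R}^R\big|\varphi_m(u)-e^{i\mu u-\sigma^2u^2/2}\big|^2du .$$

Write $\Delta_{(r)}$ for the $r$-th largest of $\Delta_1,\dots,\Delta_d$.

If Gaussian characteristic functions converge in $L^2[-R,R]$ to a characteristic function, their parameters stay bounded, since otherwise a subsequence would converge weakly to zero. So $\Delta_m=0$ forces $\varphi_m$ to agree with a Gaussian characteristic function near zero. The shock then has Gaussian moments and is Gaussian. Thus $\Delta_{(r)}>0$ exactly when $d_{ng}\ge r$.

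Below, $C$ and $c$ denote positive constants that depend only on $\mathcal M,n,R$. Cauchy's estimates give $\|\Psi_j\|\le Ce^{-2c|j|}$ on $\mathcal K$. Hence the nonincreasing sequence

$$\varrho_J=\mathbb E\min\Big\{1,\sum_{|j|>J}\|\Psi_j\|\,\|\varepsilon_{-j}\|\Big\}$$

satisfies

$$\sum_{J\ge0}\varrho_J\le C\sum_{j\ge1}j\big\{e^{-cj}+\mathbb P(\|\varepsilon_0\|>e^{cj})\big\}\le C. \tag{5.1}$$

In particular, $\varrho_J\to0$ uniformly over $\mathcal M$, and $\sum_j\|\Psi_j\|\|\varepsilon_{-j}\|$ is uniformly tight.

Truncating the moving average at $|j|\le J$ makes $Y_0$ and $Y_t$ independent when $t\ge n+2J$. For such $t$,

$$|\operatorname{Cov}(e^{ia'Y_0},e^{ia'Y_t})|\le C(1+\|a\|)\varrho_J .$$

Summing over $t$ gives $\mathbb E|\hat\phi(a)-\phi(a)|^2\le C(1+\|a\|)/N$ for every $a$.

Let $\mathcal J=\{1,\dots,d\}\times\{1,\dots,n\}$. For $j=(m,s)\in\mathcal J$, write $b_j=b_{m,s}$, and let $\gamma_j$ be the standard normal measure on the subspace $\{a:b_j(a)=0\}$. The pointwise bound implies

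$$\mathbb E\,\mathcal E^2\le C/N,\qquad\text{where }\ \mathcal E=\|\hat\phi-\phi\|_\gamma+\sum_{j\in\mathcal J}\|\hat\phi-\phi\|_{\gamma_j}. \tag{5.2}$$

### 5.2 A linear stability bound

To reach the parametric rate, we must bound $\Delta_{(r)}$ linearly by the error in Stein's equation. We do so by finding two linear forms that share exactly one shock. Passing from such forms to a functional equation is the classical method behind the Darmois–Skitovich theorem (Kagan et al., 1973). Mahvari and Kramer (2024) study the stability of related characterizations.

**Lemma 5.1.** *There is a constant $C_0$ such that the following holds for every model in $\mathcal M$, every numerical sample of size $T\ge n$, every $\delta>0$ and every $r\in\{1,\dots,d\}$. If $\hat M$ has more than $(d-r)n+2\nu$ eigenvalues not exceeding $\delta^2$, then*

$$\Delta_{(r)}\le C_0(\delta+\mathcal E).$$

*Proof.* Otherwise there is a sequence of such configurations with $\Delta_{(r)}/\epsilon\to\infty$, where $\epsilon=\delta+\mathcal E$. Since $\Delta_{(r)}^2\le8R$, we have $\epsilon\to0$. We suppress the sequence index and pass to subsequences freely. All $O(\cdot)$ terms refer to this sequence.

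We may assume that $r$ is fixed, as is a set $\mathcal S$ of $r$ shocks with $\Delta_m\ge\Delta_{(r)}$. We may also assume that the coefficients converge and that the shock laws converge weakly. The limit laws may be degenerate, and they satisfy the same moment bound. By (5.1), $Y$ converges in law to the block $Y^\circ$ of the limit model. Let $\mathcal G$ be the set of shocks whose limit law is Gaussian.

*Step 1: choice of a direction.* By (4.1), $b(\mathcal R)$ is a subspace of $\mathbb R^{\mathcal J}$ of codimension $\nu$. Write it as the kernel of a matrix with $\nu$ rows and with columns $H_j$, $j\in\mathcal J$. By injectivity and the compactness of $\mathcal K$,

$$\|a\|\le C\|b(a)\|\qquad\text{for }a\in\mathcal R. \tag{5.3}$$

From the columns indexed by $\mathcal G\times\{1,\dots,n\}$, select a basis of their span that has maximal volume, as in Auerbach's lemma. Its index set $I$, possibly empty, has at most $\nu$ elements and may be assumed fixed. By Cramer's rule, each of these columns has coordinates of modulus at most one in that basis.

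The eigenvalue hypothesis now allows us to choose a unit vector $\theta$ with $\|D_\theta\hat\phi\|_\gamma\le\delta$ such that

$$w\in\mathcal R,\qquad b_l(w)=0\ \text{ for }l\in I,\qquad b_{m,s}(w)=0\ \text{ for }m\notin\mathcal S .$$

Indeed, these are at most $\nu+\nu+(d-r)n$ linear conditions.

*Step 2: isolation of one shock.* Let $\theta\to\theta^\circ$. As in the proof of Proposition 4.1(b), $D_{\theta^\circ}$ annihilates the characteristic function of $Y^\circ$. By Lemma 3.1, $w^\circ\ne0$ and $w^{\circ\prime}Y^\circ$ is Gaussian.

By (5.3), there is a fixed $j=(m,s)\in\mathcal J$ for which $\beta=b_j(w)$ has a non-zero limit. Then $m\in\mathcal S$ and $j\notin I$. Cramér's theorem in the limit model gives $m\in\mathcal G$.

Expanding $H_j$ in the chosen basis therefore produces $\bar a\in\mathcal R$ with $b_j(\bar a)=1$ and with all loadings outside $I\cup\{j\}$ equal to zero. Its loadings have modulus at most one, so $\bar a$ is bounded by (5.3). The forms $w'Y$ and $\bar a'Y$ share only $\varepsilon_{m,s}$.

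*Step 3: an approximate functional equation.* For a small fixed $\tau>0$, consider

$$a(t,x)=a^0+tw+x\bar a,\qquad(t,x)\in\Omega=[-\tau,\tau]\times[-R-1,R+1],$$

where $b_j(a^0)=0$ and $\|a^0\|\le\tau$. Independence gives

$$\phi(a(t,x))=\varphi_m(x+\beta t)\,A_1(x)\,A_2(t).$$

Here $A_1$ collects the shocks indexed by $I$, and $A_2$ collects those outside $I\cup\{j\}$.

The factors of $A_1$ have bounded arguments and converge locally uniformly to Gaussian characteristic functions. Hence $|A_1|$ is eventually bounded away from zero. By the tightness noted after (5.1), $A_2$ is uniformly close to one when $\tau$ is small.

Put $\omega=v'\bar a/\beta$, which is real and bounded, and define

$$\begin{aligned}
f(x)&=\varphi_m(x)e^{\omega x^2/2},\\
h_1(x)&=\hat\phi(a(0,x))\,e^{\omega x^2/2}/A_1(x),\\
1/h_2(t)&=A_2(t)\exp\{t(v'a^0-i\mu)+t^2(v'w-\omega\beta^2)/2\},\\
W(t,x)&=\exp\{t(v'a^0-i\mu)+tx\,v'\bar a+t^2v'w/2\}.
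\end{aligned}$$

Fix $\tau$ so small that $|h_2-1|\le1/2$ and $|\beta|\tau\le1$ along the sequence, for all permitted $a^0$. Substitution gives

$$f(x+\beta t)-h_1(x)h_2(t)=\frac{h_2(t)e^{\omega x^2/2}}{A_1(x)}\Big\{W(t,x)\phi(a(t,x))-\hat\phi(a(0,x))\Big\}.$$

Moreover $W(0,x)=1$, and $\partial_t\{W\hat\phi(a(t,x))\}=W\,(D_\theta\hat\phi)(a(t,x))$. Therefore

$$|f(x+\beta t)-h_1(x)h_2(t)|\le O(1)\Big\{|\hat\phi-\phi|(a(t,x))+\int_{-\tau}^\tau|D_\theta\hat\phi|(a(u,x))\,du\Big\}. \tag{5.4}$$

We choose $a^0$ by averaging over its ball in the hyperplane $b_j=0$. For fixed $t$, the map $(a^0,x)\mapsto a(t,x)$ is injective. Its Jacobian is the reciprocal of the norm of the functional $b_j$, so it is bounded below. Also, $a^0\mapsto a(t,-\beta t)$ is a translation within the hyperplane. All these points lie in a fixed compact set, where the densities of $\gamma$ and $\gamma_j$ are bounded below. Hence the average over $a^0$ of

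$$\int_\Omega\big(|\hat\phi-\phi|^2+|D_\theta\hat\phi|^2\big)(a(t,x))\,dt\,dx+\int_{-\tau}^\tau|\hat\phi-\phi|^2(a(t,-\beta t))\,dt$$

is $O(\epsilon^2)$. Choose $a^0$ at which this quantity does not exceed its average. Since $|\beta|$ is bounded below, (5.4) yields

$$f(x+\beta t)=h_1(x)h_2(t)+O(\epsilon), \tag{5.5}$$

both in $L^2(\Omega)$ and in $L^2(dt)$ along the segment $x=-\beta t$.

*Step 4: solution of the equation.* Fix a smooth probability density $\chi$ with compact support in $(-\tau,\tau)$. Put $\tilde f(x)=\int f(x+\beta t)\chi(t)\,dt$. This function is smooth, with

$$\tilde f'(x)=-\beta^{-1}\int f(x+\beta t)\chi'(t)\,dt .$$

Let $c_0=\int h_2\chi$ and $\zeta=-(\beta c_0)^{-1}\int h_2\chi'$. Then $|c_0|\ge1/2$, and $\zeta$ is bounded. By (5.5), in $L^2[-R-1,R+1]$,

$$\tilde f=c_0h_1+O(\epsilon),\qquad\tilde f'=\zeta\tilde f+O(\epsilon).$$

Integrating the second relation gives $\tilde f(x)=\tilde f(0)e^{\zeta x}+O(\epsilon)$. Thus $h_1(x)=c_1e^{\zeta x}+O(\epsilon)$ in $L^2$, with $c_1=\tilde f(0)/c_0$.

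Use this in (5.5) along the segment, where the left side is $f(0)=1$. We obtain $c_1h_2(t)=e^{\zeta\beta t}+O(\epsilon)$ in $L^2(dt)$. Then (5.5) on $\Omega$ becomes $f(x+\beta t)=e^{\zeta(x+\beta t)}+O(\epsilon)$. For each $t$, the points $x+\beta t$ cover $[-R,R]$. Hence

$$\varphi_m(u)=e^{\zeta u-\omega u^2/2}+O(\epsilon)\qquad\text{in }L^2[-R,R].$$

Because $|\varphi_m|$ is even, $e^{-\omega u^2/2}\sinh(u\operatorname{Re}\zeta)=O(\epsilon)$ in $L^2$, and so $\operatorname{Re}\zeta=O(\epsilon)$. Because $|\varphi_m|\le1$, we then have $\max(0,-\omega)=O(\epsilon)$. Replacing $\zeta$ by $i\operatorname{Im}\zeta$ and $\omega$ by $\max(0,\omega)$ shows that $\Delta_m=O(\epsilon)$. As $m\in\mathcal S$, this contradicts $\Delta_{(r)}/\epsilon\to\infty$. ∎

### 5.3 The optimal rate

Lemma 5.1 and (5.2) bound the probability of missing a shock. A two-point argument in the manner of Le Cam shows that the resulting rate is optimal.

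**Proposition 5.1.** *Let $n>4\nu$ and $r\in\{1,\dots,d\}$.*

*(a) There is a constant $C$ such that, for all $T$, all $\alpha\in(0,1)$ and every model in $\mathcal M$ with $\Delta_{(r)}^2\ge C\log(2/\alpha)/T$,*

$$\mathbb P\{\hat d(\alpha)<r\}\le\frac{C}{T\Delta_{(r)}^2}.$$

*(b) Fix any admissible coefficients. There are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $e^{-cT}\le\alpha\le1/16$. Every level-$\alpha$ test of $d_{ng}<r$ has power at most $1/2$ at some model with these coefficients and $\Delta_{(r)}^2\ge c\log(2/\alpha)/T$. The null and alternative models used belong to $\mathcal M$ whenever $\mathcal K$ contains the coefficients and $K$ exceeds a constant depending on $d$.*

*Proof.* (a) Since $\Delta_{(r)}^2\le8R$, a large enough $C$ ensures both $T\ge2n\Lambda$ and $C_0\sqrt{c_T}\le\Delta_{(r)}/2$. If $\hat d(\alpha)<r$, then

$$\hat\kappa\ge(d-r+1/2)n>(d-r)n+2\nu .$$

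Lemma 5.1 with $\delta=\sqrt{c_T}$ gives $\mathcal E\ge\Delta_{(r)}/(2C_0)$. The result follows from (5.2) and Markov's inequality.

(b) Let $f_0$ be the standard normal density, and put $f_\rho(x)=(1+\rho\sin x)f_0(x)$ for $0<\rho<1$. Its Kullback–Leibler divergence from $f_0$ is at most $\rho^2$. Its characteristic function is

$$e^{-u^2/2}\big(1+i\rho\,e^{-1/2}\sinh u\big).$$

As $\rho\to0$, the parameters $(\mu,\sigma^2)$ of a nearly optimal Gaussian approximation tend to $(0,1)$, by the observation in Section 5.1. The approximation error is then

$$e^{-u^2/2}\big\{i\rho e^{-1/2}\sinh u-i\mu u+(\sigma^2-1)u^2/2\big\}+o(|\mu|+|\sigma^2-1|),$$

uniformly on $[-R,R]$. The functions $\sinh u$, $u$ and $u^2$ are linearly independent. So the distance of $f_\rho$ from Gaussianity is at least $c\rho$ for small $\rho$.

Let $P_0$ and $P_1$ be the laws of the sample when the first $r-1$, respectively the first $r$, shocks have density $f_\rho$ and the others have density $f_0$. Since $f_\rho\le2f_0$, the moment bound holds with a constant depending only on $d$. The sample may depend on infinitely many shocks, so we first deal with the remote ones.

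Since $\Psi$ is rational, the $\Psi_j$ with $j\ge j_0$ obey a stable scalar linear recurrence of some order $l_0$. Thus

$$\Psi_{j+h}=\sum_{l=0}^{l_0-1}c_{h,l}\Psi_{j+l}\qquad(j\ge j_0,\ h\ge0),$$

where the $c_{h,l}$ do not depend on $j$ and decay geometrically in $h$. The same holds for negative indices.

For all large $J$, the effect on the sample of the shocks $\varepsilon_{r,s}$ with $s\le-J$ or $s>T+J$ can therefore be reproduced by adding a vector $Z$ to $(\varepsilon_{r,s})_{-J<s\le T+J}$. The vector $Z$ depends only on those remote shocks and has a bounded number of non-zero entries. It satisfies $\mathbb E\|Z\|^2\le Ce^{-2cJ}$ under both models.

Let $Z_0,Z_1$ be independent copies of $Z$ under the two models, and let $\bar m$ be the mean vector of $f_\rho^{\otimes(T+2J)}$. Data processing and the joint convexity of the divergence give

$$\begin{aligned}
\mathrm{KL}(P_1\|P_0)&\le(T+2J)\rho^2+\mathbb E\big[\bar m'(Z_1-Z_0)+\tfrac12\|Z_1-Z_0\|^2\big]\\
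&\le(T+2J)\rho^2+Ce^{-cJ}.
\end{aligned}\tag{5.6}$$

Take $J=T$ and $\rho^2=\log(1/\alpha)/(24T)$, which is small in the stated range of $\alpha$. For large $T$, the divergence is at most $\frac14\log(1/\alpha)$. Data processing, applied to the decision of a level-$\alpha$ test, gives

$$P_1(\text{reject})\log(1/\alpha)\le\mathrm{KL}(P_1\|P_0)+\log2\le\tfrac12\log(1/\alpha).$$

Finally, $\Delta_{(r)}\ge c\rho$ in the alternative model. ∎

The smallest detectable distance from Gaussianity is thus of order $\sqrt{\log(1/\alpha)/T}$. Ignorance of the coefficients, and in particular of the location of the roots, affects only the constant.

Letting $\rho\to0$ and then $J\to\infty$ in (5.6) also explains why the confidence bound is one-sided. At a fixed sample size, a Gaussian shock can be replaced by a non-Gaussian one with an arbitrarily small change in the law of the data. Donoho (1988) describes this phenomenon for other functionals.

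## 6 Conclusion and Final Remarks

The number of non-Gaussian shocks in a possibly non-fundamental structural VARMA model is the rank, at any frequency, of a matrix determined by the law of finitely many consecutive observations. Counting the small eigenvalues of a related sample matrix gives a lower confidence bound that is valid at every sample size. For independent shocks, this bound has the optimal detection rate.

The results have some limits. They require upper bounds on the lag orders and independence between the Gaussian and non-Gaussian blocks. The constant in Proposition 5.1(a) comes from a compactness argument and is not explicit. The critical value in Algorithm 1 is explicit but conservative, and we make no claim about power in samples of the size usual in macroeconomics. The martingale structure of Lemma 4.1 may be useful in developing sharper critical values.

## References

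Amengual, D., Fiorentini, G. and Sentana, E. (2022). Moment tests of independent components. *SERIEs* 13.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7.

Cabello, M. A. (2022). Robust estimation of the non-Gaussian dimension in structural linear models. arXiv:2212.07263.

Chan, K.-S., Ho, L.-H. and Tong, H. (2006). A note on time-reversibility of multivariate linear processes. *Biometrika* 93.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *Proceedings of ICML*.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.

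Ebner, B., Henze, N. and Strieder, D. (2020). Testing normality in any dimension by Fourier methods in a multivariate Stein equation. arXiv:2007.02596.

Epps, T. W. and Pulley, L. B. (1983). A test for normality based on the empirical characteristic function. *Biometrika* 70.

Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control* 13.

Gouriéroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87.

Guay, A. (2021). Identification of structural vector autoregressions through higher unconditional moments. *Journal of Econometrics* 225.

Jin, Z., Risk, B. B. and Matteson, D. S. (2017). Optimization and testing in linear non-Gaussian component analysis. arXiv:1712.08837.

Junare, P. S. (2026). Two Gaussians, too many: A bootstrap-based approach to assess identifiability in non-Gaussian structural vector autoregressions. arXiv:2607.17275.

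Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. *Journal of Econometrics* 196.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *Proceedings of ICML*.

Mahvari, M. and Kramer, G. (2024). Stability of the Ghurye–Olkin characterization of vector Gaussian distributions. arXiv:2405.01707.

Maxand, S. (2020). Identification of independent structural shocks in the presence of multiple Gaussian components. *Econometrics and Statistics* 16.

Nordhausen, K., Oja, H., Tyler, D. E. and Virta, J. (2017). Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace. *IEEE Signal Processing Letters* 24.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

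Shiino, H., Sasaki, H., Niu, G. and Sugiyama, M. (2016). Whitening-free least-squares non-Gaussian component analysis. arXiv:1603.01029.

Velasco, C. (2023). Identification and estimation of structural VARMA models using higher order dynamics. *Journal of Business & Economic Statistics* 41.
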